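# The hexagonal pattern of dilute spots has extremal shear and bulk moduli, with application to self-assembling diblock copolymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the topology optimization of diblock copolymers, the spot phase enters through the stiffness of a hexagonal array of inclusions. This lattice is selected by an energy in which elasticity plays no part, and we ask whether the same spots could be arranged better. We consider identical, non-overlapping circular spots in a planar isotropic matrix, with radial bulk and shear moduli that are both below, or both above, those of the matrix. We prove that, at small area fraction, the hexagonal lattice is the unique extremizer of the orientation-averaged shear modulus and of the bulk modulus among all periodic arrangements. The threshold on the area fraction is not explicit, but it is independent of the periodicity cell and of the number of spots in it. In this range, soft spots on the hexagonal lattice give a stiffer material, under every load, than any other macroscopically isotropic periodic arrangement of the same spots. Stiff spots give a softer one.

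## 1. Introduction

The stiffness of a composite depends on where its inclusions are placed. In a self-assembling material the designer does not choose their positions. Regazzoni, Parolini and Verani [1] optimize elastic bodies made of the patterns formed by a diblock copolymer with a stiff monomer $A$ and a soft monomer $B$. In the plane these patterns are stripes and hexagonal arrays of $A$-spots or $B$-spots. Their computed designs use $B$-spots at the junctions between beams, where stiffness is needed in all directions, and never use $A$-spots.

The hexagonal order comes from the Coulomb term of the Ohta–Kawasaki energy [2]. See [3] for the comparison among lattices, and [4, 5] for recent crystallization theorems. Since that energy does not involve the elastic moduli, it is natural to ask how much stiffness is lost by letting it position the spots.

### 1.1. Arrangements of identical inclusions

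The Hashin–Shtrikman bounds [6, 7] describe the best isotropic composites when the geometry is free. They do not say how discs of a single size should be arranged. The moduli of a given lattice of discs can be computed by Rayleigh's multipole method or numerically [8, 9, 10].

Comparisons between arrangements have been made for the conductivity. Berlyand and Mityushev [11] studied random perturbations of a lattice. The closest work to ours is by Mityushev and Rylko [12]. Using the expansion in powers of the concentration, they single out the hexagonal array as the isotropic arrangement of well-conducting discs with least conductivity at low concentration. We know of no corresponding result for an elastic modulus.

### 1.2. Stiffness of self-assembled spots

For dilute circular spots with well-ordered moduli, we prove that the hexagonal lattice is exactly extremal for both elastic moduli (Theorem 1).

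The main case is the shear modulus. The bulk modulus involves the same lattice sums as the conductivity, and its leading terms force hexagonal order locally. In shear, the leading terms are compatible with regions occupied by other lattices, because a long-range field generated by density variations can compensate their anisotropy. At the next order some of these lattices can do better than the hexagonal one. We show that the density variations always cost more than is gained. The proof combines Plancherel's theorem with an inequality between two non-holomorphic Eisenstein series (Lemma 3).

Several tools are classical: the Hashin–Shtrikman variational principle, multipole expansions and Ewald's splitting. The cancellation of poles in Lemma 1 is familiar from the work of Airault, McKean and Moser [13]. Summing a first variation around defects, as in Lemma 4, follows the strategy of Theil [14].

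### 1.3. Outline

Section 2 states the problem and the theorem. Section 3 reduces the theorem to three propositions, and Section 4 collects the lemmas they need. Section 5 returns to copolymers, and Section 6 contains final remarks. The longer proofs are in the appendices.

## 2. The arrangement problem

### 2.1. Admissible arrangements

We identify the plane with $\mathbb C$. An isotropic tensor with moduli $(\kappa,\mu)$ has energy $\kappa(\operatorname{tr}E)^2+2\mu|E^{\rm dev}|^2$. The matrix has tensor $\mathbb E_0$, with moduli $\kappa_0,\mu_0>0$.

A spot with centre $x$ and radius $r$ has moduli $\kappa(|z-x|/r)$ and $\mu(|z-x|/r)$. The profiles $\kappa,\mu$ are fixed measurable functions on $[0,1]$, bounded between positive constants. We assume that, for a sign $s\in\{-1,1\}$,

$$s(\kappa-\kappa_0)\ge0,\qquad s(\mu-\mu_0)\ge0,\qquad\text{and neither difference vanishes a.e.}\tag{1}$$

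An *arrangement* is a set $X\subset\mathbb C$ of centres, at mutual distances at least $2r$, which is invariant under some lattice. It has $N$ points in a cell $Y$. We scale so that $|Y|=N$, and then the area fraction is $f=\pi r^2$. Sums over $x$ run over one period, and sums over $y$ run over all of $X$.

Let $\mathbb E^*(X)$ be the homogenized tensor and $E_1,E_2$ an orthonormal basis of the traceless symmetric matrices. Set

$$\kappa^*(X)=\tfrac14\,\mathbb E^*I:I,\qquad \mu^*(X)=\tfrac14\left(\mathbb E^*E_1:E_1+\mathbb E^*E_2:E_2\right).$$

These are the moduli of the average of $\mathbb E^*$ over rotations. They are the usual moduli when $\mathbb E^*$ is isotropic, as it is for the hexagonal lattice

$$H=h(\mathbb Z+\zeta\mathbb Z),\qquad \zeta=e^{i\pi/3},\qquad h=(2/\sqrt3)^{1/2}.$$

### 2.2. On the optimality of the hexagonal lattice

Let $d_x$ and $d_x^{(7)}$ be the distances from $x$ to its nearest and seventh nearest neighbours. For a small absolute constant $\delta_0$, we measure the departure from hexagonal order by

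$$\delta_x=\min\Big\{\delta_0,\ \inf_\theta\max_k\operatorname{dist}(x+he^{i\theta}\zeta^k,X)+\big(\tfrac32h-d_x^{(7)}\big)_+\Big\},\qquad \mathcal D=\sum_x\delta_x^2 .$$

We have $\mathcal D=0$ exactly when $X$ is a rotated and translated copy of $H$.

**Theorem 1.** *Assume (1). There are $f_0,c>0$, depending only on the moduli of the matrix and of the spots, such that every arrangement with $f\le f_0$ satisfies*

$$s\big(\mu^*(X)-\mu^*(H)\big)\ge c\,f^5\,\frac{\mathcal D}{N},\qquad s\big(\kappa^*(X)-\kappa^*(H)\big)\ge c\,f^7\,\frac{\mathcal D}{N}.$$

*Thus, up to rigid motions, $H$ is the unique maximizer of each modulus if $s=-1$, and the unique minimizer if $s=1$.*

## 3. Reduction to a problem on point sets

Constants, including those implied by $\lesssim$, never depend on $X$ or on $r$, which is assumed small.

### 3.1. Frames and defects

A point $x$ is *good* if $\delta_x<\delta_0$, and *bad* otherwise. A good point has exactly six neighbours $y_k$ within distance $1.4h$. We write

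$$y_k-x=h\zeta^k\exp(i\theta_x+v_x+u_k),\qquad \sum_{k=0}^5u_k=0,\qquad |v_x|+|u_k|\lesssim\delta_x,\tag{2}$$

with $\theta_x,v_x$ real. This fixes $\theta_x$ modulo $\pi/3$. Each of the six pairs $p=(x,\theta_x)$ is a *frame*, and we put $\eta(p)=(v_x,u_0,\dots,u_5)$. At bad points, angles $\theta_x$ will be chosen freely, but periodically.

A point is *crowded* if $d_x\le1/2$. Crowded points are bad, and there are $O(\mathcal D)$ bad points per cell. Set

$$\mathcal C=\sum_{x\text{ crowded}}d_x^{-8},\qquad \mathcal D_1=\mathcal D+\sum_{x\text{ crowded}}d_x^{-4}\lesssim\mathcal D+\sqrt{\mathcal D\mathcal C},$$

$$w(z)=(1+|z|)^{-2.1},\qquad m_x=\sum_yw(y-x)\big(\delta_y^2+d_y^{-1}\mathbf 1_{y\text{ crowded}}\big).$$

The discs $B(y,d_y/2)$ are disjoint, so $\sum_{y\text{ crowded}}d_y^2\,w(y-x)\lesssim1$. Hölder's inequality and $2d_y^{-1}\le d_x^{-2}d_y^2+d_x^2d_y^{-4}$ then give

$$\sum_yw(y-x)\lesssim1+m_x^{2/3},\qquad \sum_xm_x\lesssim\mathcal D_1,\qquad \sum_{x\text{ bad}}\sum_yw(y-x)\lesssim\mathcal D_1.\tag{3}$$

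Write $(\phi*cX)(z)=\sum_yc_y\phi(z-y)$, omitting $c$ when $c\equiv1$. Fourier transforms use $e^{-2\pi ik\cdot z}$. Fix a radial Schwartz function $\psi$ with $0\le\hat\psi\le1$, such that $\hat\psi=1$ for $|k|\le1/4$ and $\hat\psi=0$ for $|k|\ge1/2$. With $\Psi=\psi*\psi$, the variance of the density is

$$\mathcal V=\int_Y(\psi*X-1)^2=\sum_x\big((\Psi*X)(x)-1\big).$$

### 3.2. Interaction sums

Define

$$S_m(x)=\sum_{y\ne x}(y-x)^{-m}\quad(m\ge2),\qquad T_m(x)=\sum_{y\ne x}\overline{(y-x)}\,(y-x)^{1-m}\quad(m\ge4).$$

The sums $S_2$ and $T_4$ are taken with the factor $e^{-|y-x|^2/R^2}$, as $R\to\infty$. Moving the centre of this Gaussian does not change the limit. We treat the two moduli together, with the following notation.

| | $m^*$ | $q$ | $\Xi$ | $\mathcal P$ |
|---|---|---|---|---|
| shear | $4\mu^*$ | $4$ | $T_6$ | $\sum_x(\lvert S_2\rvert^2+\lvert S_3\rvert^2+\lvert T_4\rvert^2)$ |
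| bulk | $2\kappa^*$ | $6$ | $S_6$ | $\sum_x(\lvert S_2\rvert^2+\lvert S_3\rvert^2+\lvert S_4\rvert^2)$ |

In both cases $\Xi(H)>0$. We put

$$t_x=\operatorname{Re}\big(e^{6i\theta_x}\Xi(x)\big)/\Xi(H).$$

### 3.3. The main estimates

The first proposition contains all the mechanics.

**Proposition 1.** *There are a constant $L_0$, a number $\beta\asymp r^{2q}$ and periodic numbers $e_x$ satisfying*

$$|S_m(x)|\le r^{4-m}e_x\quad(m=2,3,4),\qquad |\Xi(x)|^{4/q}\le e_x,\tag{4}$$

*such that the following holds. Let $\mathcal E=r^{-2}\mathcal P+\sum_x(e_x-L_0)_+^2$. For every choice of the angles at bad points,*

$$\mathcal X:=\frac{Ns\,(m^*(X)-m^*(H))}{r^2\beta}\ \ge\ 2\sum_x(t_x-1)+c(\mathcal E-C\mathcal D_1)_+-Cr^2(\mathcal D+\mathcal C+\mathcal V).$$

**Proposition 2.** *If (4) holds, then $\mathcal C\lesssim\mathcal D+\sum_x(e_x-L_0)_+^2$.*

**Proposition 3.**

*(a) The angles can be chosen so that $\sum_x(t_x-1)\ge\mathcal V-C\mathcal D_1$.*

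*(b) For every $A\ge1$ there is $c_A>0$ with the following property. If $\mathcal C+\mathcal V\le A\mathcal D$ and $\mathcal P\le c_A\mathcal D$, the angles can be chosen so that $\sum_x(t_x-1)\ge c_A\mathcal D$.*

The proofs are in Appendices C, D and E.

*Proof of Theorem 1.* It suffices to show $\mathcal X\ge c\mathcal D$, so we may suppose $\mathcal X\le\mathcal D$. Propositions 1 and 3(a) give $\mathcal V+\mathcal E\lesssim\mathcal D_1+r^2\mathcal C$. By Proposition 2, for small $r$,

$$\mathcal C+\mathcal V+\mathcal E\lesssim\mathcal D_1\lesssim\mathcal D+\sqrt{\mathcal D\mathcal C}.$$

Hence $\mathcal C+\mathcal V+\mathcal E\le A\mathcal D$, with $A$ depending only on the moduli. In particular $\mathcal P\le Ar^2\mathcal D$, so Proposition 3(b) applies for small $r$. With its angles, Proposition 1 gives $\mathcal X\ge(2c_A-CAr^2)\mathcal D\ge c_A\mathcal D$. ∎

## 4. Properties of the interaction sums

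### 4.1. Rigidity

**Lemma 1.** *Let $X_i\ni0$ be periodic sets of any density, uniformly separated on each bounded set, with $\sup_i\sum_{y\in X_i}w(y)<\infty$. Suppose that $S_2,S_3\to0$ uniformly on bounded sets. Then a subsequence converges locally to a discrete subgroup $L$ of $\mathbb C$. Sums whose kernel is $O(|z|^{-3})$ at infinity converge to their values on $L$.*

*Proof.* Take a local limit $L$. The tails $\sum_{|y|>R}|y|^{-3}$ are uniformly $O(R^{-0.9})$, which proves the last claim. Let

$$P(z)=z^{-2}+\sum_{y\in L\setminus0}\big[(z-y)^{-2}-y^{-2}\big].$$

For $X_i$, the analogous function has constant and linear Laurent coefficients $S_2(y)-S_2(0)$ and $2S_3(y)$ at $y$. Hence $P=(z-y)^{-2}+O(|z-y|^2)$ at each $y\in L$, and $Q=P''-6P^2$ is entire.

For $|z|\le R$ and $R$ large,

$$|P(z)|\lesssim\sum_{|z-y|<1}|z-y|^{-2}+\sum_{|y|\le2R}(1+|z-y|)^{-2}+R^{0.1}.$$

The same bound holds for $P''$, with exponent $-4$ in the first sum. There are $O(R^{2.1})$ points in $B_{2R}$, so the mean of $|Q|^{1/5}$ on $B_R$ is $O(R^{0.1})$. By subharmonicity $Q=O(|z|^{1/2})$, and so $Q$ is constant.

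Integrating, $P'^2=4P^3-g_2P-g_3$. Thus $P$ is a Weierstrass function or one of its trigonometric or rational degenerations, and its poles form a group. ∎

**Lemma 2.** *The functions $\sigma_j(k)=\sum_{\omega\in H\setminus0}e^{2\pi ik\cdot\omega}\omega^{-j-1}$, $j=2,3$, have no common zero outside the dual lattice $H^*$.*

*Proof.* At such a zero, $U(z)=\sum_{\omega\in H}e^{2\pi ik\cdot\omega}(z-\omega)^{-3}$ equals $z^{-3}+O(z^2)$. The Weierstrass function of $H$ satisfies $\wp=z^{-2}+O(z^4)$. Therefore $U''-12\wp U$ is entire and bounded, hence constant. It transforms by a non-trivial character of $H$, so it is zero.

The function $\wp'$ solves the same equation. The Wronskian of $U$ and $\wp'$ is therefore constant, and it vanishes for the same reason. So $U$ is a multiple of $\wp'$, contradicting $k\notin H^*$. ∎

### 4.2. An inequality for lattices

For a lattice $L$ of density $\rho$, let

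$$W=\frac{|T_6(L)|}{\rho^2\,T_6(H)},\qquad Z=\frac{2\,T_4(L)}{\pi\rho}.$$

**Lemma 3.** *Every lattice satisfies $W+|Z|^2\ge1$. Moreover, $\min(1,|Z|)$ is bounded below by a constant times the distance of the shape of $L$ from the hexagonal shape, truncated at $1$.*

The proof is in Appendix A. The following heuristic, which is not used in the proofs, explains its role. Suppose $X$ is locally a lattice and $T_4$ vanishes at every point. Then the local contribution $\rho Z$ must be cancelled by a singular integral of the density whose multiplier has modulus one. By Plancherel's theorem, the mean of $\rho(1-|Z|^2)$ over the points is at least $1$. Lemma 3 and the Cauchy–Schwarz inequality then show that the mean of $\rho^2W$ is at least $1$, its value on $H$.

### 4.3. Summation around defects

Let $\mathcal K(z,\alpha)$ take values in a Hilbert space and be $\pi/3$-periodic in $\alpha$. Let $\|\mathcal K\|_\gamma$ be the supremum, over $|z|\ge1/2$, of $|z|^\gamma$ times its derivatives of order at most two in $(\log z,\alpha)$. For a frame $p=(x,\theta)$ put

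$$F(p)=\sum_{y\ne x}\mathcal K\big(e^{-i\theta}(y-x),\theta_y-\theta\big),\qquad F_H(v)=\sum_{\omega\in H\setminus0}\mathcal K(e^v\omega,0).$$

**Lemma 4.** *With sums over the frames in one period,*

*(a) $\sum_p|F(p)-F_H(0)|^2\lesssim\|\mathcal K\|_4^2\,\mathcal D_1$;*

*(b) $\big|\sum_p\big(F(p)-F_H(0)-F_H'(0)v_x\big)\big|\lesssim\|\mathcal K\|_6\,\mathcal D$.*

The proof is in Appendix B. For $\mathcal K=\Psi$, Poisson summation gives $F_H(v)=e^{-2v}-\Psi(0)$ for small $v$. Together with (3), this yields

$$\mathcal V=-2\sum_{x\text{ good}}v_x+O(\mathcal D_1).\tag{5}$$

## 5. An application: self-assembling materials

In [1] the two monomers have the same Poisson ratio, so their moduli are well ordered. The $B$-spots correspond to $s=-1$ and the $A$-spots to $s=1$. Because $f_0$ does not depend on $N$, Theorem 1 extends to graded and non-periodic competitors.

**Corollary 1.** *Assume (1). Consider arbitrary packings of identical spots in a domain $\Omega$, with radii tending to zero. Suppose that their area fractions converge weakly to $f(z)\le f_0/2$, and that their tensors $H$-converge to $\mathbb E^*(z)$. Let $\mathbb E_H(f)$ be the tensor of the hexagonal array. Then, at almost every point where $\mathbb E^*(z)$ is isotropic,*

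$$s\big(\mathbb E^*(z)-\mathbb E_H(f(z))\big)\ge0\quad\text{as quadratic forms.}$$

*Proof.* Fix a square in $\Omega$, delete the spots meeting its boundary, and extend periodically. The deleted area tends to zero, so the $H$-limit in the square is unchanged. Apply Theorem 1 and pass to the limit, using the convergence of energies under $H$-convergence [15] and the continuity of $\mathbb E_H$. Then shrink the square to a Lebesgue point of $\mathbb E^*$ and $f$. ∎

Compliance is a decreasing function of the tensor. Hence no macroscopically isotropic rearrangement of dilute circular $B$-spots, with the same local area fraction, lowers the compliance of any body under any load. For $A$-spots, self-assembly selects the worst isotropic arrangement.

## 6. Conclusions

For dilute circular spots with well-ordered moduli, the hexagonal lattice is exactly extremal in shear and in compression, uniformly in the size of the cell.

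The result has three limits. The threshold $f_0$ comes from compactness, and we do not know whether it covers the area fractions used in [1], roughly $0.2$ to $0.4$. Ohta–Kawasaki spots are only approximately radial and compactly supported. Finally, nothing is claimed for an anisotropic arrangement under one shear of fixed direction. It would be interesting to know whether the theorem persists up to close packing.

## Appendix A. Proof of Lemma 3

Up to similarity, $L=\mathbb Z+\tau\mathbb Z$ with $\tau=\frac12+\frac{\varphi+i\lambda}{2\pi}$, where $|\varphi|\le\pi$ and $\lambda\ge\lambda_0=\pi\sqrt3$. The hexagonal shape is $(\lambda_0,0)$.

Let $G_2,G_4$ be the Eisenstein series, summed by rows, and let $y=\operatorname{Im}\tau$. Since $\bar\omega=\omega-2iny$ for $\omega=m+n\tau$,

$$T_6=G_4+\tfrac{iy}2G_4',\qquad T_4=G_2+iyG_2'-\frac{\pi}{2y}$$

(compare [16]). The last term converts summation by rows into Gaussian summation. Indeed, $\bar z/z^3$ has multiplier $\frac\pi2e^{-4i\arg k}$, so its periodization by rows has mean $\pi\rho/2$, while its Gaussian periodization has mean zero.

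The Fourier series of $G_2$ and $G_4$ give

$$Z=a+\sum_{n\ge1}(-1)^nA_ne^{in\varphi},\qquad W=\frac{\lambda^2}{w_0}\Big|1-\sum_{n\ge1}(-1)^nB_ne^{in\varphi}\Big|.$$

Here $a=\lambda/3-1$, the normalizing constant is $w_0=77.3\ldots$, and

$$A_n=8\lambda(n\lambda-1)e^{-n\lambda}\sum_{d\mid n}d,\qquad B_n=120(n\lambda-2)e^{-n\lambda}\sum_{d\mid n}d^3.$$

The quantities $A_1$, $aA_1$, $A_n/A_1$, $\lambda^2B_n$ and, for $n\ge2$, $B_n/B_2$ are non-increasing for $\lambda\ge\lambda_0$. At $\lambda_0$ we have $A_1,A_2,A_3\approx0.8378,\,0.02424,\,0.00022$ and $B_2,B_3\approx0.1802,\,0.00392$. Therefore

$$A_1\le1.03a,\qquad \sum_{n\ge2}n^2A_n\le0.12A_1,\qquad \sum_{n\ge3}n^3B_n\le B_2,\qquad \sum_{n\ge2}n^2\lambda^2B_n\le23.$$

At $\lambda=7$ we have $A_1=0.3063\ldots$. Thus $|Z|\ge a-1.03A_1>1$ for $\lambda\ge7$, and there is nothing to prove there. Assume $\lambda\le7$, so that $A_1\ge0.3$ and $aA_1\ge0.4$. Write $Z_0,W_0$ for the values at $\varphi=0$, taken without the modulus.

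*Lower bound for $Z$.* By symmetry $Z_0(\lambda_0)=0$. Since $-A_1'\ge0.59A_1$ and $|A_n'|\le nA_n$, we have $Z_0'\ge\frac13+0.53A_1\ge0.49$.

In the expansion of $|Z|^2-Z_0^2$, pairs of indices with odd difference contribute non-negatively. Keep only the pair $(0,1)$ among them, and use $1-\cos n\varphi\le n^2(1-\cos\varphi)$ for the even differences:

$$|Z|^2-Z_0^2\ge2(1-\cos\varphi)\big[aA_1-0.12A_1(a+1.03A_1)\big]\ge3aA_1\sin^2\tfrac\varphi2 .$$

Hence

$$|Z|^2\ge0.24(\lambda-\lambda_0)^2+\sin^2\tfrac\varphi2,\tag{6}$$

which proves the second assertion.

*Lower bound for $W$.* We have $W_0(\lambda_0)=1$, and $W_0'(\lambda_0)=0$ by sixfold symmetry. Also

$$(\lambda^2B_1)''=120(\lambda^3-8\lambda^2+14\lambda-4)e^{-\lambda}>-2,$$

and $|(\lambda^2B_n)''|\le n^2\lambda^2B_n$ for $n\ge2$. So $W_0''\ge-23/77$, and $W_0\ge1-0.15(\lambda-\lambda_0)^2>0$.

The trigonometric polynomials $D_n=\cos((n-\frac12)\varphi)/\cos\frac\varphi2$ satisfy $D_1=1$, $1-D_2=2(1-\cos\varphi)$ and $|1-D_n|\le n^3(1-\cos\varphi)$. Multiply the series for $W$ by $e^{-i\varphi/2}$ and take the real part:

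$$W\ge\cos\tfrac\varphi2\Big[W_0+\frac{\lambda^2}{w_0}\sum_{n\ge2}(-1)^nB_n(1-D_n)\Big]\ge W_0\cos\tfrac\varphi2\ge1-0.15(\lambda-\lambda_0)^2-\sin^2\tfrac\varphi2 .$$

Adding (6) completes the proof. ∎

## Appendix B. Proof of Lemma 4

*Step 1: local charts.* If the neighbour $y_k$ of a frame $p=(x,\theta)$ is good, let $\mathsf T_kp$ be the frame at $y_k$ in which $x$ has index $k+3$. By (2), its angle is $\theta+\operatorname{Im}(u_k-u'_{k+3})$, where the prime refers to $\mathsf T_kp$.

We have $\mathsf T_{k+3}=\mathsf T_k^{-1}$. Also $\mathsf T_0\mathsf T_1=\mathsf T_1\mathsf T_0$ where both are defined, since the two frames are $O(\delta_0)$ apart. For $\omega=h(a+b\zeta)$ put $\mathsf T^\omega=\mathsf T_1^b\mathsf T_0^a$ and $n(\omega)=\max(|a|,|b|,1)$. Let $\Phi_p(\omega)$ be the base point of $\mathsf T^\omega p$. Each $\mathsf T^\omega$ is injective, also modulo periods.

For a constant $c_0\ll\delta_0^2$, let

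$$X_n=\Big\{x:\ n\sum_{|y-x|\le5n}\delta_y^2\le c_0\Big\}.$$

Good points are separated, so Chebyshev's inequality shows that

$$X\setminus X_n\ \text{has }O(n^3\mathcal D)\text{ points per cell.}\tag{7}$$

If $x\in X_n$, all points within distance $5n$ are good, and $\mathsf T^\omega p$ is defined for $n(\omega)\le n$. Consider either straight leg of the path from $p$ to $\mathsf T^\omega p$. By induction its points are distinct, the sum of their $\delta_y$ is $O(\sqrt{c_0})$ by Cauchy–Schwarz, and so the direction turns by $O(\sqrt{c_0})$. With the commutation rule, it follows that $\Phi_p(\omega)-e^{i\theta}\omega$ is $O(\sqrt{c_0})$-Lipschitz. In particular $\Phi_p$ is injective.

Its image contains every $y\in X$ with $|y-x|\le n/4$. To see this, choose $\omega$ minimizing $|\Phi_p(\omega)-y|$. The six lattice neighbours of $\omega$ lie in the domain of $\Phi_p$. If $y\ne\Phi_p(\omega)$, then $|y-\Phi_p(\omega)|\ge0.9h$, and the image of one of these neighbours is closer to $y$.

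*Step 2: expansion.* Normalize $\|\mathcal K\|_\gamma=1$. Let $\Delta_{p,\omega}$ be the sum of $\delta_y$ along the path. By injectivity, $\sum_p\Delta_{p,\omega}^2\lesssim|\omega|^2\mathcal D$.

By (2), each step of the path is the ideal step times the exponential of a linear form in the $\eta$'s along the path, with bounded coefficients. Taylor's formula gives

$$\mathcal K\big(e^{-i\theta}(\Phi_p(\omega)-x),\theta_{\Phi_p(\omega)}-\theta\big)-\mathcal K(\omega,0)=\sum_{\omega'\in{\rm path}}\ell_{\omega,\omega'}\big(\eta(\mathsf T^{\omega'}p)\big)+O(|\omega|^{-\gamma}\Delta_{p,\omega}^2),\tag{8}$$

with fixed linear maps $\ell_{\omega,\omega'}$ of norm $O(|\omega|^{-\gamma})$.

Let $n_x$ be the largest $n$ with $x\in X_n$, or $0$ if there is none. Then $F(p)-F_H(0)$ is the sum of (8) over $n(\omega)\le n_x$, plus a remainder bounded by

$$C(1+n_x)^{2-\gamma}+C\sum_{y\text{ bad}}|y-x|^{-\gamma}.$$

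By (7), $\sum_x(1+n_x)^{-4}\lesssim\mathcal D$.

*Step 3: summation.* For $\gamma=4$, the squares of the remainders sum to $O(\mathcal D_1)$ by (3). The terms (8) have total $\ell^2$ norm $\lesssim\sum_\omega|\omega|^{-3}\mathcal D^{1/2}$. This proves (a).

For $\gamma=6$, the remainders and the quadratic errors sum to $O(\mathcal D)$. In a linear term of (8), the frame $\mathsf T^{\omega'}p$ runs over all frames except $O(|\omega|^3\mathcal D)$ of them. By Cauchy–Schwarz, adding the missing frames costs $O(|\omega|^{-9/2}\mathcal D)$. This is summable over $\omega'$ and $\omega$.

After this completion, the $u_k$ cancel among the six frames at each point. The total coefficient of $v_x$ is $F_H'(0)$, as one sees by applying (8) to $e^vH$. This proves (b). ∎

## Appendix C. Proof of Proposition 1

*Step 1: the variational principle.* Let $\mathbb L$ be the space of traceless symmetric matrices in the shear case, and $\mathbb RI$ in the bulk case. Let $\iota$ be its inclusion in the symmetric matrices. On the unit disc $\mathbb D$, write the tensor of a spot as $\mathbb E_0+sB^2$ with $B\ge0$. Each spot is rescaled to $\mathbb D$ and carries a field in $\mathcal H=L^2(\mathbb D;\operatorname{Hom}(\mathbb L,\mathrm{Sym}))$.

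Let $\Gamma\tau$ be the strain of the periodic displacement solving $\operatorname{div}(\mathbb E_0\nabla^su)=\operatorname{div}\tau$. Since $0\le\Gamma\le\mathbb E_0^{-1}$, the operator $M=1+sB\Gamma B$ satisfies $c\le M\le C$. The strain $e$ of the cell problem satisfies $e=\iota-s\Gamma B^2e$, so $a=Be$ solves $Ma=B\iota$. With $m_0$ the value of $m^*$ for the matrix alone, we obtain

$$s(m^*(X)-m_0)=\frac{r^2}N\max_aJ(a),\qquad J(a)=2\sum_x\langle a_x,B\iota\rangle-\langle a,Ma\rangle .$$

Let $\Gamma^\infty$ be the whole-plane operator and $\bar\Gamma$ the angular mean of its symbol. Put $M_0=1+sB\Gamma^\infty B$ and $V(z)a=sB\,(\Gamma^\infty Ba)(\cdot-z)$. With Gaussian summation,

$$(Ma)_x=M_0a_x-\frac{sr^2}NB\bar\Gamma\sum_{x'}\int_{\mathbb D}Ba_{x'}+\sum_{y\ne x}V\Big(\frac{y-x}r\Big)a_y .$$

Rotations $R_\theta$ and reflections act unitarily on $\mathcal H$, transforming the point, the load and the value together. They commute with $M_0$. "Frequency" refers to this action of the rotations.

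For $X=H$ the maximizer has the symmetries of $H$. Write it as $a^0+b$, where $a^0$ is invariant under all rotations and reflections, and $b$ has frequencies $6,12,\dots$. On $H$ we have $M=M_0+O(r^2)$, so $\|a^0\|\lesssim1$ and $\langle a^0,B\iota\rangle\ge c$.

*Step 2: the field of $a^0$.* Outside $\mathbb D$, the displacement generated by $a^0$ is a decaying, equivariant solution of the Lamé system. By the Kolosov–Muskhelishvili representation [17], it is $A/\bar z$ in the bulk case. For the shear $z\mapsto\epsilon\bar z$ it is

$$u=A\Big(\frac{\varkappa\epsilon}z+\frac{\bar\epsilon z}{\bar z^2}\Big)+\frac{A'\bar\epsilon}{\bar z^3},\qquad \varkappa=1+\frac{2\mu_0}{\kappa_0},$$

so that

$$\operatorname{div}u=-2A(\varkappa-1)\operatorname{Re}\frac{\epsilon}{z^2},\qquad \overline{\partial_{\bar z}u}=-\epsilon\Big(\frac{2A\bar z}{z^3}+\frac{3A'}{z^4}\Big).$$

The constants $A,A'$ are real and bounded. The dipole strength $A$ is a fixed non-zero multiple of $\langle a^0,B\iota\rangle$.

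Expanding these fields about $x$ gives

$$g_x:=-\sum_{y\ne x}V\Big(\frac{y-x}r\Big)a^0=\sum_{m\ge2}g_m\big(r^mS_m(x),\,r^{m-2}T_m(x)\big).\tag{9}$$

The second argument is absent if $m<4$, and always in the bulk case. The maps $g_m$ are real-linear, have norm $O(m^3)$, and satisfy $R_\theta g_m(\cdot)=g_m(e^{-im\theta}\,\cdot)$.

For $m\le6$ they are uniformly bounded below, by (1). In shear, the trace of the strain controls the first argument, and its deviator then controls the second. In the bulk case the deviator controls the only argument. Hence $e_x=C(1+r^{-q}\|g_x\|)$ satisfies (4). If $\Pi$ projects onto the frequencies $2,3,4$, we also have

$$r^{-2}\mathcal P\lesssim r^{-2q}\sum_x\|\Pi g_x\|^2.\tag{10}$$

*Step 3: the field of $b$.* Polynomials of degree at most $q-3$ with values in $\operatorname{Hom}(\mathbb L,\mathrm{Sym})$ have frequencies at most $5$. They are therefore orthogonal to $BR_\alpha b$. The kernel of $\Gamma^\infty$ is homogeneous of degree $-2$, so for $|z|\ge2$

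$$\|V(z)R_\alpha b\|\lesssim\|b\|\,|z|^{-q},\qquad |\langle b,V(z)R_\alpha b\rangle|\lesssim\|b\|^2|z|^{-6}.\tag{11}$$

For $|z|\le4$ this uses only the boundedness of $\Gamma^\infty$. For $|z|\ge4$ it follows from Taylor's formula, and it also holds for derivatives in $(\log z,\alpha)$, since the rotation can be moved onto the smooth kernel.

The equation on $H$ now gives $b=M_0^{-1}g^H+O(r^q\|b\|)$, where $g^H$ is (9) for $H$. Thus $\|b\|\asymp r^q$, and the part of $b$ with frequencies at least $12$ is $O(r^{2q})$.

Let $\beta$ be the scalar product of $b$ with the term of $g^H$ containing $\Xi(H)$. Then $\beta\asymp r^{2q}$. By reflection symmetry, the corresponding term of $\langle g_x,R_{\theta_x}b\rangle$ is $\beta t_x$.

*Step 4: the trial field.* Take $a_x=a^0+b_x$, with $b_x=R_{\theta_x}b$. Since $g_x$ and $b_x$ have no component of frequency zero,

$$J(a)=NJ_1+2\beta\sum_xt_x+\sum_x\sum_{y\ne x}\mathcal K\big(e^{-i\theta_x}(y-x),\theta_y-\theta_x\big),$$

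where $J_1$ does not depend on $X$. The kernel $\mathcal K$ collects the interaction $-\langle b,V(z/r)R_\alpha b\rangle$, the terms $m\ge12$ of (9) and, in shear, the term containing $S_6$. By Step 3, $|\mathcal K|\lesssim\beta r^2|z|^{-6}$ for $|z|\ge2r$, and $\|\mathcal K\|_6\lesssim\beta r^2$. For $X=H$ the trial field is the exact maximizer.

At good points we apply Lemma 4(b) and (5). At bad points we use

$$\sum_{x\text{ bad}}\sum_{y\ne x}|y-x|^{-6}\lesssim\mathcal D+\mathcal C .$$

To prove this, assign each pair of bad points to the member $x$ with smaller $d_x$; its partners are then $d_x$-separated. Writing $J_H$ for the maximum per spot on $H$, we obtain

$$\beta^{-1}\big(J(a)-NJ_H\big)\ge2\sum_x(t_x-1)-Cr^2(\mathcal D+\mathcal C+\mathcal V).$$

*Step 5: the residual.* Let $\varrho_x$ be the part of $(B\iota-Ma)_x$ with non-zero frequencies. It equals the same part of $g_x-(Mb_\bullet)_x$, where $b_\bullet=(b_x)_x$. Since $M\le C$,

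$$\max J\ge J(a)+c\sum_x\|\varrho_x\|^2 .$$

By (11) and the $2r$-separation, $\|(Mb_\bullet)_x\|\lesssim r^q$ for all $x$. Hence $(e_x-L_0)_+\lesssim r^{-q}\|\varrho_x\|$ if $L_0$ is large.

Apply Lemma 4(a) to the kernel $\Pi V(z/r)R_\alpha b$, for which $F_H(0)=0$ by symmetry. With the uniform bound at bad points, this gives $\sum_x\|\Pi(Mb_\bullet)_x\|^2\lesssim r^{2q}\mathcal D_1$. By (10), $\mathcal E\lesssim r^{-2q}\sum_x\|\varrho_x\|^2+\mathcal D_1$, and the proposition follows. ∎

## Appendix D. Proof of Proposition 2

For crowded $x$ let

$$A_x=\sum_{y:\,d_y\le d_x}(d_x/d_y)^7\,w\big((y-x)/d_x\big).$$

Points with $d_x\in[d,2d]$ are $d$-separated. Summing over dyadic $d$ gives $\sum_{x\text{ crowded}}d_x^{-8}A_x\le C_1\mathcal C$. Hence the points with $A_x\le2C_1$ carry at least half of $\mathcal C$.

We claim that, for some constant $K$, each such $x$ has a point $y$ with

$$|y-x|\le Kd_x,\qquad e_y\ge d_x^{-4}/K .$$

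Otherwise take counterexamples with $K\to\infty$, and rescale so that $x=0$ and $d_x=1$. The bound on $A_x$ gives the separation and growth hypotheses of Lemma 1. By (4) and $r\le d_x$, the rescaled sums $S_2,S_3,S_4,\Xi$ tend to zero locally.

The limit is a non-trivial discrete group with $S_4=\Xi=0$. But $S_4\ne0$ for a group of rank one, and $S_4=0$ for a lattice only if it is hexagonal. In that case $\Xi\ne0$. This proves the claim.

The points $x$ whose partner has $e_y\le2L_0$ contribute $O(\mathcal D)$. Any other $y$ is the partner of $O(K^2)$ points at each dyadic scale $d$ with $d^{-4}\lesssim Ke_y$. These contribute $O(e_y^2)=O((e_y-L_0)_+^2)$ in total. ∎

## Appendix E. Proof of Proposition 3

Put $j=q/2$.

*Step 1: Ewald's splitting, and part (a).* For $\varepsilon=1$ or $\varepsilon\le1/2$, let $\psi_\varepsilon=\varepsilon^2\psi(\varepsilon\,\cdot)$ and $\Psi_\varepsilon=\psi_\varepsilon*\psi_\varepsilon$. Put $\rho_x=(\Psi_\varepsilon*X)(x)$. Then

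$$\mathcal V_\varepsilon:=\sum_x(\rho_x-1)=\int_Y(\psi_\varepsilon*X-1)^2\le\mathcal V .$$

Each kernel $K$ in Section 3.2 is a multiple of a derivative, possibly of order zero, of the principal value of $z^{-2}$ or $\bar z/z^3$. Split it into $K^{\rm far}=\Psi_\varepsilon*K$ and $K^{\rm loc}=K-K^{\rm far}$.

The kernel $K^{\rm loc}$ decays rapidly with all its derivatives, and $K^{\rm far}(0)=0$. The far part of a sum is a trigonometric polynomial of mean zero, obtained from $X$ by the multiplier $\hat K\hat\Psi_\varepsilon$. For $T_4$ we have $|\hat K|=\pi/2$. For $S_4$ and $\Xi$ we have $|\hat K|\lesssim|k|^2$ when $|k|\le1$.

Define $t_x^{\rm loc}$ from $\Xi^{\rm loc}$, and choose the angles at bad points so that $t_x^{\rm loc}=|\Xi^{\rm loc}(x)|/\Xi(H)$. Lemma 4(b) for the kernel $-\Delta\Psi(z)\cos6\alpha$, together with Poisson summation and (3), gives $\int_Y|\nabla\psi*e^{6i\theta}X|^2\lesssim\mathcal D_1$. By Plancherel's theorem,

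$$\Big|\sum_x(t_x-t_x^{\rm loc})\Big|\le C\varepsilon\sqrt{\mathcal D_1\mathcal V},\tag{12}$$

with $C$ independent of $\varepsilon$.

On $e^vH$ we have $t^{\rm loc}=e^{-qv}$ for small $v$. For $\varepsilon=1$, Lemma 4(b) and (5) therefore give $\sum_x(t_x^{\rm loc}-1)\ge j\mathcal V-C\mathcal D_1$. With (12), this proves (a).

*Step 2: a local energy.* Assume the hypotheses of (b), so that $\mathcal D_1\lesssim A\mathcal D$. Let

$$G_x=t_x^{\rm loc}-1-j(\rho_x-1)+G_x',$$

where $G'_x$ is defined as follows.

In shear,

$$\tau_x=\frac2\pi T_4^{\rm loc}(x),\qquad c_x=\frac{\tau_x}{\max(\rho_x,|\tau_x|,\frac14)},\qquad G_x'=2\operatorname{Re}\,\bar c_x\big(2\tau_x-(\Psi_\varepsilon*cX)(x)\big).$$

The far part of $\frac2\pi T_4$ has a multiplier of modulus $\hat\Psi_\varepsilon$. Hence

$$2\operatorname{Re}\sum_x\bar c_x\big(\tau_x-\tfrac2\pi T_4(x)\big)\le\int_Y|\psi_\varepsilon*cX|^2+\mathcal V_\varepsilon .$$

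Lemma 4(a) gives $\sum|c_x|^2\le C_\varepsilon\mathcal D_1$. Therefore $\sum G_x'\le2\mathcal V_\varepsilon+C_\varepsilon\sqrt{\mathcal D_1\mathcal P}$.

In the bulk case, let $\tau_x=S_4^{\rm loc}(x)$, $c_x=\tau_x/\max(1,|\tau_x|)$ and $G'_x=\Lambda\bar c_x\tau_x$, where $\Lambda$ is a large absolute constant. With $\Sigma=\sum\bar c_x\tau_x\ge\sum|c_x|^2$, Plancherel's theorem and (3) give

$$\Sigma\le\sqrt{\Sigma\mathcal P}+C\varepsilon^2\sqrt{(\Sigma+\mathcal D_1)\mathcal V}.$$

So $\Sigma\lesssim\mathcal P+\varepsilon^2A\mathcal D$.

In both cases, by (12),

$$\sum_x(t_x-1)\ge\sum_xG_x-C\varepsilon A\mathcal D-C_\varepsilon\big(\sqrt{A\mathcal D\mathcal P}+\mathcal P\big).\tag{13}$$

*Step 3: the energy of a group.* The formula for $G$ makes sense on any discrete subgroup $L$, of any density, and there $G'\ge0$. We claim that, for all small $\varepsilon$,

$$G(L)\ge c_1\delta(L)^2,\tag{14}$$

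with $c_1$ independent of $\varepsilon$. First take the angle that maximizes $t^{\rm loc}$. If $\rho_x<1/4$ then $G\ge1/2$, so assume $\rho_x\ge1/4$.

Suppose $L$ is not a lattice, or has a non-zero dual vector in the support of $\hat\psi_\varepsilon$. Then $L$ consists of rows, with spacing $d$ along each row, at mutual distances at least $1/\varepsilon$. We have $\rho_x\lesssim\varepsilon^2+\varepsilon/d$, so $d\lesssim\varepsilon$. The row through the origin gives $|\Xi^{\rm loc}|\ge2d^{-q}-C\varepsilon/d$. Hence $G\ge1$ for small $\varepsilon$.

Otherwise the far parts vanish, and $\rho_x$ is the density $\rho$ of $L$. In shear, put $m=\min(1,|Z|^2)$. Lemma 3 gives

$$G\ge\rho^2W+1-2\rho+2\rho m\ge(1-m)(\rho-1)^2+m\gtrsim\delta(L)^2.$$

In the bulk case, put $\sigma=|S_4|/\rho^2$ and $W_b=|S_6|/(\rho^3S_6(H))$, so that

$$G=\rho^3W_b+2-3\rho+\Lambda\min(\rho^2\sigma,\rho^4\sigma^2).$$

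The function $\sigma$ tends to infinity at the cusp and has a single, simple zero at the hexagonal shape. There $W_b$ has a critical point. So $W_b\ge1-C\sigma^2\ge1/2$ for $\sigma\le\sigma_0$, with $\sigma_0$ small. Take $\Lambda$ large. Then $G\ge2$ if $\sigma\ge\sigma_0$ or $\rho\ge3$, and otherwise $G\ge(\rho-1)^2(\rho+2)+\sigma^2$.

Finally, for a lattice near $H$, the angle in (2) differs from the maximizing angle by $O(\delta^2)$, by sixfold symmetry. Using it costs $O(\delta^4)$, which is absorbed if $\delta_0$ is small. Thus (14) holds for either angle. Fix $\varepsilon$ so that also $C\varepsilon A\le c_1/4$ in (13).

*Step 4: removing the first variation.* Apply (8) to the kernel of $t^{\rm loc}_x-j\rho_x$, and put $\ell_{\omega'}=\sum_\omega\ell_{\omega,\omega'}$. These linear forms decay rapidly in $\omega'$. The average of $\sum_\omega\ell_\omega(\eta(p))$ over the six frames at a point is zero, because $e^{-qv}-je^{-2v}$ is stationary at $v=0$.

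Let $\chi$ be a continuous cutoff, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a frame $p$ at $x$, and $n=n(\omega)$, put

$$f_\omega(p)=\chi\Big(\frac n{c_0}\sum_y\chi\Big(\frac{|y-x|}{10n}\Big)\delta_y^2\Big)\,\ell_\omega(\eta(p)).$$

This vanishes unless $x\in X_n$, in which case $(\mathsf T^\omega)^{-1}p$ is defined. Set

$$\tilde G_x=G_x+\frac16\sum_\omega\ \sum_{p\text{ at }x}\big(f_\omega(p)-f_\omega(\mathsf T^\omega p)\big),$$

reading undefined terms as zero. Then $\sum\tilde G_x=\sum G_x$. The correction is bounded, is continuous under local convergence of point sets, and vanishes on groups. By (3),

$$\tilde G_x\ge-C(1+m_x^{2/3}).\tag{15}$$

Now suppose that $m=m_x>0$ is small, and normalize $x=0$, $\theta_x=0$. The chart of Appendix B exists up to distance of order $m^{-1/10}$, and the cutoffs equal $1$ there. Write

$$\Phi(\omega)=\omega+\sqrt m\,U(\omega).$$

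Summing along paths gives $|U(\omega)|\lesssim|\omega|^3$. Points outside the chart contribute $o(m)$ to $\tilde G_x$, by rapid decay. As a function of the displacement, $\tilde G_x$ has no constant term and, by construction, no linear term. Hence

$$\tilde G_x=m\,\mathcal Q(U)+o(m),\tag{16}$$

where $\mathcal Q$ is a fixed quadratic form with rapidly decaying coefficients. With (15), this shows that $\tilde G_x-c_1\delta_x^2\ge-Cm_x$ at every point.

*Step 5: a pointwise bound.* We claim that for every $\nu>0$ there is $K$ such that

$$\tilde G_x<c_1\delta_x^2-\nu m_x\tag{17}$$

implies

$$m_x\le K\qquad\text{and}\qquad m_x\le K\sum_yw(y-x)\big(|S_2(y)|^2+|S_3(y)|^2\big).\tag{18}$$

The first bound follows from (15). If the second fails for every $K$, there is a sequence satisfying (17) at $x=0$, with $m=m_x>0$ bounded and

$$\sum_yw(y)\big(|S_2(y)|^2+|S_3(y)|^2\big)=o(m).\tag{19}$$

Suppose first that $m$ stays away from zero. By (3) and Lemma 1, a subsequence converges to a discrete group. Passing to the limit in (17) contradicts (14).

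Suppose instead that $m\to0$. Along a subsequence, $U$ converges pointwise to a function $U_\infty$ of polynomial growth. We show that $U_\infty$ is affine.

Let $\phi$ be a rapidly decaying sequence on $H$ whose Fourier series vanishes near $H^*$. Split $S_l=S_l^{\rm loc}+F_l$, for $l=2,3$, as in Step 1. Use a parameter so small that $\sum_\omega\phi(\omega)F_l(\omega)=0$.

The gradient of $F_l$ is an absolutely convergent sum over $X$, with kernel $O(|z|^{-3})$. It is polynomially bounded, uniformly along the sequence. It tends locally to its value for $H$, which is zero. Also $F_l(0)=S_l(0)-S_l^{\rm loc}(0)$ is bounded. Summing over $|\omega|\le cm^{-1/10}$, we get

$$\sum_\omega\phi(\omega)F_l(\Phi(\omega))=\sum_\omega\phi(\omega)\big[F_l(\Phi(\omega))-F_l(\omega)\big]+o(\sqrt m)=o(\sqrt m).$$

By (19), the same holds with $S_l^{\rm loc}$ in place of $F_l$. Dividing by $\sqrt m$ and passing to the limit,

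$$\sum_\omega\phi(\omega)\sum_{\omega'\ne0}\nabla K_l^{\rm loc}(\omega')\cdot\big(U_\infty(\omega+\omega')-U_\infty(\omega)\big)=0,\qquad K_l=z^{-l}.$$

By Poisson summation, the symbol of this convolution equals $-l\sigma_l$ on the support of $\hat\phi$. In particular each $\sigma_l$ is smooth outside $H^*$, and $\sigma_l\hat U_\infty=0$ there. By Lemma 2, $\hat U_\infty$ is supported in $H^*$. So $U_\infty$ is a polynomial.

Its bond strains $\operatorname{Re}\,\zeta^{-k}\big(U_\infty(\omega+h\zeta^k)-U_\infty(\omega)\big)$ are square-summable with weight $w$, by the definition of $m$. Being polynomials, they are constant. The triangular lattice is infinitesimally rigid, so $U_\infty$ is affine.

Let $L_m$ be the image of $H$ under $\omega\mapsto\omega+\sqrt m\,U_\infty(\omega)$. The expansion (16) applies to $L_m$ as well. Hence

$$\tilde G_x=G(L_m)+o(m),\qquad \delta_x^2=\delta(L_m)^2+o(m).$$

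Again (14) contradicts (17), and the claim is proved.

*Step 6: conclusion.* Points with $m_x\le K$ are uniformly separated. By (18), the sum of $m_x$ over the points satisfying (17) is therefore at most $C_K\mathcal P$. With (3) and the last bound of Step 4,

$$\sum_xG_x=\sum_x\tilde G_x\ge c_1\mathcal D-C\nu A\mathcal D-C_K\mathcal P .$$

Choose $\nu$ so that $C\nu A\le c_1/4$. For $c_A$ small enough, (13) now gives (b). ∎
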